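# Limits of Specification-Guided Learning with Relaxed Labels for Continuous-Space Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the relaxed labelling functions that Kazemi and Soudjani use to guide reinforcement learning towards a linear temporal logic (LTL) specification. We ask whether the relaxed satisfaction probability converges to the true one as the relaxation radius $r$ tends to zero. We consider systems with finitely many modes and non-degenerate noise. When the modes are strongly connected, are visible in the labels and contain a label boundary, we prove a dichotomy. If inputs never change the set of possible next modes, the least relaxation has error $O(r)$ for every formula, uniformly over policies. Otherwise there is a formula with optimal probability zero for which *every* monotone relaxation has optimal probability one at *every* positive radius. This failure persists under non-increasing radii exactly when their sum over time diverges. We also give limits for systems without inputs. On one linear Gaussian system, no equivalent rewriting of a fixed formula makes the Kazemi–Soudjani relaxation converge. Whether a convergent rewriting exists is undecidable, and a convergent relaxation can require an exponentially larger automaton. Finally, we exhibit a formula with the zero–one gap on their boat driving model.

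## 1 Introduction

**Motivations.** Rewards derived from LTL specifications are sparse. To address this on continuous state spaces, Kazemi and Soudjani [1] introduced specification-guided learning. A state may carry any label found within distance $r$ of it, and the formula is evaluated leniently on the resulting sets of labels. The learner works through radii $r_{\mathsf m}>\dots>r_1>r_0=0$, and each stage starts from the policy of the previous one. In their experiments this succeeds where direct learning does not.

The guarantee behind the procedure is monotonicity: the relaxed event shrinks with $r$ and equals the true event at $r=0$ [1, Theorem 5]. For a stage to be a good preparation for the exact problem, one would also want its optimal value and policies to be nearly correct when $r$ is small. We determine when such an improvement is possible, allowing any other relaxation that keeps the monotonicity guarantee.

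**Related Works.** Up to boundary conventions, the relaxation of [1] is a threshold on the robust semantics of Fainekos and Pappas [2], which also serves as a reward in learning [3]. They observed that this semantics may differ from the true distance to satisfaction. Expanded labels occur in abstraction-based synthesis [4], and convergence of abstractions is studied in [5]. The soft labels of [6] are a different approximation, to which our lower bounds do not apply. We are not aware of an earlier convergence theorem or counterexample for the relaxed optimal probabilities of [1].

Puri [7] showed that arbitrarily small perturbations of a timed automaton can create new behaviours. In our examples the relaxation creates no new label sequences. It only lets a label be chosen in hindsight. The advantage of hindsight is the familiar obstacle to using nondeterministic automata on Markov decision processes (MDPs) [8,9]. What is new here is that a controller can *wait* for an ambiguous label, so the advantage does not vanish with $r$.

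Section 4 is related to the semantic minimisation of three-valued formulas studied by Godefroid and Huth [10]. It uses the inability of LTL to count [11,12] and the results of Kuperberg and of Kuperberg and Moreau on positive logic [13,14]. Our reduction reads a true bit as an ambiguous one, an idea used for hazard-free circuits in [15]. The proof of Theorem 1 uses a standard argument on fair paths [16].

**Main Contributions.** We prove a dichotomy for communicating, observable, non-degenerate systems with a boundary mode, as defined in Section 2.3. Either the least relaxation converges linearly for all formulas (Theorem 1), or some formula defeats all relaxations by the largest possible gap (Theorem 2). The second case occurs as soon as one input can rule out one mode transition. After adding three states to such a system, every optimal policy of every relaxed stage has true probability zero, although the true optimum is close to one (Corollary 2).

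For systems without inputs, where the least relaxation does converge, we show that rewriting the formula cannot always achieve convergence (Theorem 3). It is undecidable when it can (Theorem 4). An automaton with $n+2$ states may have to grow to $2^n-2$ states, which is tight up to three states (Theorem 5).

These results do not contradict the monotonicity theorem or the experiments of [1], whose last stage uses the exact labels. They limit what can be guaranteed about the earlier stages.

**Organisation.** Section 2 defines relaxations and the class of systems. Section 3 states the dichotomy and its consequences. Section 4 gives the lower bounds for systems without inputs. Section 5 treats the boat model. Proofs of the results in Sections 3 and 4 are in the appendix.

## 2 Preliminaries and Problem Statement

### 2.1 Controlled Markov Processes and Specifications

A controlled Markov process (CMP) has a Borel state space $\mathcal S\subseteq\mathbb R^d$, a finite input set $\mathcal U$, a stochastic kernel $T(\cdot\mid s,u)$ and an initial state $s_0$. Discrete components of the state are encoded as integer coordinates. A policy $\rho$ may randomise and use the whole history. It induces a measure $P^\rho$ on paths.

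Let $\Sigma=2^{\mathsf{AP}}$ and let $\mathsf L:\mathcal S\to\Sigma$ be a Borel labelling function. LTL formulas are written with $\bigcirc,\mathsf U,\mathsf R,\Diamond,\Box$. A formula is in positive normal form (PNF) if only atomic propositions are negated, and is *co-safe* if its PNF uses neither $\mathsf R$ nor $\Box$. A letter used as a formula means that the current letter equals it. We write $P^\rho(\psi)$ for the probability that $\mathsf L(s_0)\mathsf L(s_1)\cdots$ satisfies $\psi$, and $V(\psi):=\sup_\rho P^\rho(\psi)$.

### 2.2 Relaxations

The relaxed labelling function of [1] is
$$\mathsf L_r(s):=\{\mathsf L(s')\mid s'\in\mathcal S,\ \|s-s'\|_\infty\le r\}.$$
We assume it is Borel. Its values lie in the set $\hat\Sigma$ of non-empty subsets of $\Sigma$. A value is *ambiguous* if it has more than one element.

Given non-increasing radii $\mathbf r=(r_t)_{t\ge0}$ indexed by time, the *relaxed word* of a path is $W=W_0W_1\cdots$ with $W_t:=\mathsf L_{r_t}(s_t)$. A stage in [1] has constant radii, and we then write $r$ for $\mathbf r$. A *selection* of $W$ is a word $w$ with $w_t\in W_t$ for all $t$.

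**Definition 1.** A *relaxation* of $\psi$ is a Borel set $K\subseteq\hat\Sigma^\omega$ with two properties.

1. A word of singletons is in $K$ if and only if its unique selection satisfies $\psi$.
2. If $W\in K$ and $W_t\subseteq W'_t$ for all $t$, then $W'\in K$.

We write $P^\rho_{\mathbf r}(K):=P^\rho(W\in K)$ and $V_{\mathbf r}(K):=\sup_\rho P^\rho_{\mathbf r}(K)$. These two properties are the ones that give the monotonicity theorem of [1]. Two relaxations will be important.

- The *least relaxation* $K^{\min}_\psi$ consists of the words that have a selection satisfying $\psi$. It is $\omega$-regular and is contained in every relaxation of $\psi$.
- The *syntactic relaxation* $K^{\rm pnf}_\psi$ is the one used in [1]. It evaluates the PNF of $\psi$ on $W$, taking a literal to be true at time $t$ if some letter of $W_t$ satisfies it. It depends on how $\psi$ is written.

**Example 1.** Let $s_{t+1}=(u_t,\eta_t)$ with $u_t\in\{-1,1\}$, independent standard normal $\eta_t$, and $s_0=(-1,1)$. Let $g$ hold when $s^1>0$ and $p$ when $s^2>0$. Consider
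$$\psi_0:=\Box\Diamond g\ \wedge\ \Box\big(\bigcirc g\to(p\leftrightarrow\bigcirc p)\big).\tag{1}$$
Each time the controller switches on $g$, it bets that a fresh fair coin repeats the previous one. It must win infinitely many bets and lose none, so $V(\psi_0)=0$.

Now let the controller bet exactly when $g$ is false and $|s_t^2|<r$. It bets infinitely often almost surely. At each bet, the value of $p$ at time $t$ can be selected to match its value at time $t+1$. Hence $V_r(K)=1$ for every relaxation $K$ of $\psi_0$ and every $r>0$.

### 2.3 Non-degenerate Systems

Convergence can fail for simple reasons, for instance when the noise stops exactly at the boundary of a target set. The next definition excludes such cases.

**Definition 2.** A CMP is *non-degenerate* if it has

- finitely many disjoint Borel sets $S_m$, $m\in M$, called *modes*;
- non-empty sets $D_m\subseteq\Sigma$ and $N(m,u)\subseteq M$;
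- constants $c\in(0,1)$ and $\kappa,r^*>0$,

such that $s_0$ lies in a mode, $\mathsf L_{r^*}(s_0)$ is unambiguous, and the following hold for all $m\in M$, $s\in S_m$, $u\in\mathcal U$ and $r\in[0,r^*]$.

- **(N1)** $\mathsf L_r(s)\subseteq D_m$, and the next state lies almost surely in a mode from $N(m,u)$.
- **(N2)** $T(\{s'\in S_{m'}:\mathsf L_r(s')=\{a\}\}\mid s,u)\ge c$ for all $m'\in N(m,u)$ and $a\in D_{m'}$.
- **(N3)** $T(\{s':|\mathsf L_r(s')|>1\}\mid s,u)\le\kappa r$.

A mode $e$ is a *boundary mode* if there are distinct $a,b\in D_e$ such that, for all $m,s,u,r$ as above with $e\in N(m,u)$,
$$T(\{s'\in S_e: a,b\in\mathsf L_r(s')\}\mid s,u)\ge cr.\tag{2}$$

Put $N(m):=\bigcup_uN(m,u)$. The CMP is *communicating* if the graph with successor sets $N(m)$ is strongly connected. It is *observable* if the sets $D_m$ are pairwise disjoint. It is *support-invariant* if $N(m,u)=N(m)$ for all $m$ and $u$. All radii below are at most $r^*$.

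A typical instance is a hybrid system whose continuous part has bounded drift and additive full-rank Gaussian noise. Its label regions are finite unions of full-dimensional polyhedra, and $s_0$ is interior to one of them. Its switching probabilities may depend on the continuous state, provided that for each $(m,u,m')$ they are identically zero or bounded away from zero. Every mode with at least two letters is then a boundary mode.

**Example 1 (Continued).** The modes are $\{-1\}\times\mathbb R$ and $\{1\}\times\mathbb R$, with $r^*=1/2$. Both are boundary modes. The system is communicating and observable. It is not support-invariant, because the input determines the next mode.

### 2.4 Problem Statement

**Problem 1 (Convergence).** On which non-degenerate CMPs does every formula $\psi$ have a relaxation $K$ with $V_r(K)\to V(\psi)$ as $r\to0$?

**Problem 2 (Cost).** When such a relaxation exists, can it be obtained as $K^{\rm pnf}_\varphi$ for some $\varphi$ equivalent to $\psi$, and how large must its automaton be?

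## 3 A Dichotomy for the Relaxed Probabilities

We first give the case in which the guarantee of [1] can be improved to a convergence rate.

**Theorem 1.** *For every support-invariant non-degenerate CMP and every LTL formula $\psi$, there is a constant $C$ such that*
$$0\le P^\rho_r(K^{\min}_\psi)-P^\rho(\psi)\le Cr\qquad\text{for all policies }\rho\text{ and all }r\in[0,r^*].$$

In particular, a policy that is $\delta$-optimal for this relaxed problem is $(\delta+Cr)$-optimal for $\psi$. The theorem covers all non-degenerate systems with a single mode and all those without inputs. The next theorem shows that Example 1 is typical of the remaining case.

**Theorem 2.** *Let a non-degenerate CMP be communicating and observable, with a boundary mode. Suppose it is not support-invariant. Then there is an LTL formula $\psi$ such that:*

1. *$V(\psi)=0$;*
2. *for all non-increasing radii with $\sum_tr_t=\infty$, and in particular for every constant radius $r>0$, some policy $\rho$ has $P^\rho_{\mathbf r}(K)=1$ for every relaxation $K$ of $\psi$.*

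*For every $\varepsilon>0$ there is also a co-safe formula with optimal probability at most $\varepsilon$ that satisfies item 2.*

The two theorems answer Problem 1 for this class of systems.

**Corollary 1.** *On a communicating, observable, non-degenerate CMP with a boundary mode, every LTL formula has a relaxation whose optimal probability converges to the true one if and only if the CMP is support-invariant.*

*Remark 1.* The failure is unrelated to the reachability reward used in [1]. The formula of Theorem 2 has a deterministic Büchi automaton for which the expected number of accepting transitions is at most $1+1/c$, under every policy and from every reachable product state. Thus Assumption 1 of [1] holds on the reachable part of the product.

The wrong value leads to a wrong policy once the controller has an alternative.

**Corollary 2.** *Take a CMP as in Theorem 2 and $\varepsilon\in(0,1)$. Adding three states gives a non-degenerate CMP and a formula $\psi'$ with $V(\psi')=1-\varepsilon$ such that, for every relaxation $K$ of $\psi'$, every $r\in(0,r^*]$ and every $\delta\ge0$,*
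$$P^\rho_r(K)\ge V_r(K)-\delta\quad\Longrightarrow\quad P^\rho(\psi')\le\delta/\varepsilon .$$

On this system the uniformly random policy has true probability at least $(1-\varepsilon)/2$. A stage with positive radius, if solved exactly, hands over a policy with true probability zero. No choice of the stage radii avoids this.

One can restore convergence by shrinking the radius along each path.

**Proposition 1.** *For every non-degenerate CMP, formula $\psi$, relaxation $K$ of $\psi$ and policy $\rho$,*
$$0\le P^\rho_{\mathbf r}(K)-P^\rho(\psi)\le\kappa\sum_{t\ge1}r_t .$$

Consider the radii $\lambda\mathbf r$ with $\lambda\to0$, on a system as in Theorem 2. If $\sum_tr_t<\infty$, the error is $O(\lambda)$ for all formulas and relaxations. If $\sum_tr_t=\infty$, it equals one for the formula of Theorem 2, for every $\lambda\in(0,1]$. Summability is therefore the exact threshold.

## 4 The Cost of a Convergent Relaxation

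In this section the systems have no inputs, so we drop $\rho$ from the notation. By Theorem 1 the least relaxation converges on them. We do not assume observability.

The first result shows that Theorem 1 cannot be obtained for the syntactic relaxation, however the formula is written.

**Theorem 3.** *There are a non-degenerate linear Gaussian system on $\mathbb R^2$ and a co-safe formula $\psi$ over two atomic propositions such that, for all $r\in(0,r^*]$ and all LTL formulas $\varphi$ equivalent to $\psi$,*
$$P(\psi)=P_r(K^{\min}_\psi)=0\qquad\text{and}\qquad P_r(K^{\rm pnf}_\varphi)=1 .$$

Call $\varphi$ a *convergent rewriting* of $\psi$ on a given system if it is equivalent to $\psi$ and $P_r(K^{\rm pnf}_\varphi)\to P(\psi)$ as $r\to0$. The next theorem concerns systems given by finite data. Their mode follows a finite Markov chain, and their label is determined by the mode and the signs of a fresh standard normal vector.

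**Theorem 4.** *Given an LTL formula and a non-degenerate system of this form, it is undecidable whether a convergent rewriting exists. Moreover, no computable function of the formula and the system bounds the length of a shortest convergent rewriting when one exists.*

One may give up formulas and relax the automaton directly. Recall that a Büchi automaton is *good for MDPs* if, on every finite MDP, the optimal acceptance probability in the product equals the optimal probability of its language [8]. The limit-deterministic automata used in [1] have this property.

**Theorem 5.** *For every $n\ge2$ there are a non-degenerate system and a co-safe formula $\psi_n$ with $P(\psi_n)=0$ such that:*

1. *$\psi_n$ has a deterministic Büchi automaton with $n+2$ states;*
2. *if $K$ is a relaxation of $\psi_n$ with $P_r(K)<1$ for some $r\in(0,r^*]$, then every deterministic or good-for-MDP Büchi automaton for $K$ has at least $2^n-2$ states;*
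3. *$K^{\min}_{\psi_n}$ has relaxed probability zero and a deterministic Büchi automaton with $2^n+1$ states.*

## 5 Case Study: Boat Driving

The waiting strategy also works outside the class of Definition 2. We show this on the boat model of [1], with a specification different from the one used there.

Start the boat at its desired speed $1.75$, with zero heading $\delta$, angular velocity $\Omega$ and rudder angle $\omega$. The speed then stays constant. With the parameters of [1] and angles in degrees,
$$\omega_{t+1}=\min\{45,\max\{-45,\,0.9(u_t-\delta_t)\}\},$$
$$\Omega_{t+1}=0.3\,\Omega_t+0.7\,\omega_{t+1},\qquad \delta_{t+1}=\delta_t+0.1\,\Omega_{t+1}.$$
Given the history and the input, the position $y_{t+1}$ is a normal variable with bounded mean and fixed positive variance, clipped to $[0,200]$. Let $g$ hold when $\omega>7$, and let $p$ hold when $y>100$.

**Proposition 2.** *On this model the formula (1) has $V(\psi_0)=0$. For every $r>0$, a deterministic positional policy satisfies every relaxation of $\psi_0$ with probability one.*

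*Proof.* The value of $g$ at time $t+1$ is determined by $(s_t,u_t)$. Each value of $p$ at time $t+1$ has conditional probability at least some fixed $c>0$. Hence the first $j$ bets all occur and are won with probability at most $(1-c)^j$, and $V(\psi_0)=0$.

Put $\nu:=|\delta|+0.05|\Omega|$. While the rudder is not saturated,
$$\delta_{t+1}=0.937\,\delta_t+0.03\,\Omega_t+0.063\,u_t,\qquad \Omega_{t+1}=-0.63\,\delta_t+0.3\,\Omega_t+0.63\,u_t,$$
which gives $\nu_{t+1}\le0.97\,\nu_t+0.0945\,|u_t|$.

Play $u_t=15$ when $\nu_t\le1$, $g$ is false and $|y_t-100|<r$. Play $u_t=0$ otherwise. By induction, $\nu_t\le2.4$ and the rudder never saturates. After $u_t=0$ we have $|\omega_{t+1}|\le2.16$, and after $u_t=15$ we have $\omega_{t+1}\ge12.6$. So $g$ holds exactly after the input $15$.

A bounded number of zero inputs makes $\nu\le1$ and $g$ false. At every step, $|y-100|<r$ has conditional probability bounded away from zero. Thus the input $15$ is played infinitely often almost surely, and never twice in a row. At each such time, select $p$ to agree with its true value one step later. This selection satisfies $\psi_0$. ∎

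## 6 Future Work

We characterised when relaxed labels approximate the optimal satisfaction probability on communicating, observable, non-degenerate systems with a boundary mode. We also bounded the cost of convergence on systems without inputs. The formula in Theorem 2 is constructed from the system. It remains open to characterise the individual formulas that have a convergent relaxation on all non-degenerate systems, and to extend the dichotomy to unobservable modes. Our results concern the objectives of the stages. Their effect on the running time of a particular actor-critic method is a separate question.

## References

1. Kazemi, M., Soudjani, S.: Formal policy synthesis for continuous-space systems via reinforcement learning. arXiv:2005.01319 (2020)
2. Fainekos, G.E., Pappas, G.J.: Robustness of temporal logic specifications for continuous-time signals. Theor. Comput. Sci. 410(42) (2009)
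3. Aksaray, D., Jones, A., Kong, Z., Schwager, M., Belta, C.: Q-learning for robust satisfaction of signal temporal logic specifications. CDC (2016)
4. Haesaert, S., Soudjani, S.: Robust dynamic programming for temporal logic control of stochastic systems. arXiv:1811.11445 (2018)
5. Meng, Y., Liu, J.: Robustly complete finite-state abstractions for control synthesis of stochastic systems. arXiv:2303.05566 (2023)
6. Bozkurt, A.K., Belta, C., Lin, M.C.: Accelerated learning with linear temporal logic using differentiable simulation. arXiv:2506.01167 (2025)
7. Puri, A.: Dynamical properties of timed automata. Discrete Event Dyn. Syst. 10 (2000)
8. Hahn, E.M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., Wojtczak, D.: Good-for-MDPs automata for probabilistic analysis and reinforcement learning. TACAS (2020)
9. Schewe, S., Tang, Q., Zhanabekova, T.: On good-for-MDPs automata. arXiv:2202.07629
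10. Godefroid, P., Huth, M.: Model checking vs. generalized model checking: semantic minimizations for temporal logics. LICS (2005)
11. Wolper, P.: Temporal logic can be more expressive. Inf. Control 56 (1983)
12. Kučera, A., Strejček, J.: The stuttering principle revisited. Acta Inform. 41 (2005)
13. Kuperberg, D.: Positive first-order logic on words and graphs. Log. Methods Comput. Sci. 19(3) (2023)
14. Kuperberg, D., Moreau, Q.: Positive and monotone fragments of FO and LTL. arXiv:2406.17693 (2024)
15. Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A., Sreenivasaiah, K.: On the complexity of hazard-free circuits. J. ACM 66(4) (2019)
16. Varacca, D., Völzer, H.: Temporal logics and model checking for fairly correct systems. LICS (2006)
17. Williams, D.: Probability with Martingales. Cambridge University Press (1991)
18. Diekert, V., Gastin, P.: First-order definable languages. In: Logic and Automata: History and Perspectives (2008)
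19. Courcoubetis, C., Yannakakis, M.: The complexity of probabilistic verification. J. ACM 42(4) (1995)

## 7 Appendix

We write $m_t$ for the mode of $s_t$. We use two theorems of Lévy [17], for a filtration $(\mathcal F_j)$.

- *Conditional Borel–Cantelli lemma.* If $E_j\in\mathcal F_j$ and $\sum_jP(E_j\mid\mathcal F_{j-1})=\infty$ almost surely, then almost surely infinitely many $E_j$ occur.
- *Zero–one law.* If $E\in\mathcal F_\infty$, then $P(E\mid\mathcal F_j)\to\mathbf 1_E$ almost surely.

### 7.1 Proofs for Section 3

**Proof (Theorem 1).** The left inequality holds because the true word is a selection of $W$.

Let $H$ be the graph whose vertices are the pairs $(m,a)$ with $a\in D_m$, with an edge $(m,a)\to(m',a')$ whenever $m'\in N(m)$. By (N1), every selection $w$ gives a path $(m_t,w_t)_{t\ge0}$ in $H$. By (N2) and support-invariance, whatever the history and the input, each successor in $H$ occurs next *with an unambiguous label* with probability at least $c$.

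Take a complete deterministic Muller automaton for $\psi$. Let $G$ be its product with $H$, and let $n$ be the number of vertices of $G$. A path in $H$ has a unique lift to $G$ from each vertex above its starting point.

Let $\tau$ be the first time at which the lift of the true path enters a bottom strongly connected component of $G$. From any vertex, this happens within $n$ steps with conditional probability at least $c^n$. Hence $\mathbb E\tau\le n/c^n$. The event $\{\tau\ge t\}$ is determined at time $t-1$, so (N3) gives
$$P^\rho(W_t\text{ is ambiguous for some }t\le\tau)\le\sum_{t\ge1}\kappa r\,P^\rho(\tau\ge t)\le\kappa r\,n/c^n.\tag{3}$$

Fix a bottom component $B$ and a vertex $h$ of its projection to $H$. We construct a finite path $\gamma_B$ from $h$ whose lift from *every* vertex of $B$ above $h$ visits all of $B$. List these vertices as $z_1,\dots,z_l$, and begin with the path of length zero. At step $i$, lift the current path from $z_i$. The lift ends in $B$, so it can be extended to visit all of $B$. Append the projection of this extension to the current path.

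The projection of $B$ is strongly connected and closed under successors in $H$. After the process enters $B$, every window of $n+|\gamma_B|$ steps therefore contains a traversal of $\gamma_B$ with unambiguous labels with conditional probability at least $c^{\,n+|\gamma_B|}$. Almost surely there are infinitely many such traversals.

Suppose that this happens and that no $W_t$ with $t\le\tau$ is ambiguous. The lift of any selection agrees with the true lift up to time $\tau$, and so remains in $B$ afterwards. The selection also contains all the unambiguous traversals of $\gamma_B$. Its lift thus visits exactly the vertices of $B$ infinitely often. Consequently all selections receive the same verdict as the true word. By (3), the theorem holds with $C=\kappa n/c^n$. ∎

**Proof (Theorem 2).** Let $e$ be a boundary mode, with letters $a,b$ as in (2), and let $p$ be an atomic proposition on which $a$ and $b$ differ. Since the CMP is not support-invariant, there are modes $e',e''$ and an input $u^\circ$ with $e''\in N(e')\setminus N(e',u^\circ)$.

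Choose a shortest path $e=e_0,\dots,e_k=e'$ in the mode graph, and put $e_{k+1}:=e''$. With $n:=|M|$ we have $0\le k<n$, and none of $e_1,\dots,e_k$ equals $e$.

*The formula.* Let $\langle m\rangle$ be a propositional formula that is true exactly on $D_m$. By observability, it holds at time $t$ of any selection if and only if $m_t=m$. Define
$$\Gamma:=\bigwedge_{i=0}^{k+1}\bigcirc^i\langle e_i\rangle,\qquad 
\mathsf{pass}:=\bigvee_{\ell\in\{p,\neg p\}}\Big(\ell\wedge\bigcirc\big(\neg\langle e\rangle\ \mathsf U\ (\langle e\rangle\wedge\ell)\big)\Big),$$
$$\psi:=\Box\Diamond\Gamma\ \wedge\ \Box(\Gamma\to\mathsf{pass}).$$
Call $t$ a *visit* if $m_t=e$, and a *signal* if $\Gamma$ holds at $t$. The first visit after a signal is a *test*. A test *passes* if $p$ has the same value there as at its signal. Thus $\psi$ says that there are infinitely many tests and all of them pass.

Define also $\chi_0:=\mathsf{true}$ and
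$$\chi_{j+1}:=\neg\Gamma\ \mathsf U\ (\Gamma\wedge\mathsf{pass}\wedge\bigcirc\chi_j).$$
The formula $\chi_j$ is co-safe and says that the first $j$ tests occur and pass. It is implied by $\psi$.

*The true probability.* A test comes at least $k+1$ steps after its signal. Hence the modes up to time $t$ determine whether $t$ is a test. More precisely, given the history through $s_{t-1}$ and $u_{t-1}$, the event that $t$ is a test is either empty or equal to $\{m_t=e\}$.

If this event has positive conditional probability, then $e\in N(m_{t-1},u_{t-1})$. One of the letters $a,b$ makes the test fail, and by (N2) it occurs with conditional probability at least $c$. So the conditional probability of a passed test at $t$ is at most $1-c$ times that of a test at $t$.

Sum over $t$, restricting to the event that exactly $j$ tests have occurred before $t$ and all have passed. This gives
$$P^\rho(\chi_{j+1})\le(1-c)\,P^\rho(\chi_j).$$
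Therefore $V(\chi_j)\le(1-c)^j$ and $V(\psi)=0$.

*The policy.* Call a visit $t$ *free* if it is not a test and $a,b\in W_t$. This is known at time $t$. The policy plays $u^\circ$ at time $t$ if
$$(m_{t-k},\dots,m_t)=(e_0,\dots,e_k)\quad\text{and the visit }t-k\text{ is not free}.$$
Otherwise it chooses an input uniformly at random. Since $u^\circ$ rules out $e_{k+1}$, almost surely every signal is free. In particular, no signal is a test.

*There are infinitely many signals.* Put $\theta:=c/|\mathcal U|$. Under a uniform input, each outgoing edge of the mode graph is taken with probability at least $\theta$.

Given any history up to time $t$, the next visit occurs by time $t+2n$ with probability at least $\theta^n$. Indeed, if there is no visit in $(t,t+n]$, then all inputs from time $t+n$ until the next visit are uniform. A shortest path to $e$ is then followed with probability at least $\theta^n$.

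Next, condition on the history and input just before a time $j$. By (N2), the probability of an unambiguous visit at $j$ is at least $c$ times the probability of a visit at $j$. By (2), the probability of a visit with $a,b\in W_j$ is at least $cr_j$ times the probability of a visit at $j$. We obtain the following successive conditional bounds.

1. With probability at least $c\theta^n$, the next visit occurs by time $t+2n$ and is unambiguous. It is not free, so it is not a signal.
2. The following visit is then not a test. With probability at least $c\,r_{t+4n}\theta^n$, it occurs by time $t+4n$ and is free.
3. The next $k+1$ inputs along $e_0,\dots,e_k$ are then uniform. The free visit is a signal with probability at least $\theta^{k+1}\ge\theta^n$.

Hence a complete occurrence of $e_0\cdots e_{k+1}$ lies in $(t,t+5n]$ with conditional probability at least $c^2\theta^{3n}r_{t+5n}$. The radii are non-increasing and not summable, so $\sum_jr_{5nj}=\infty$. The conditional Borel–Cantelli lemma gives infinitely many signals almost surely.

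*The selection.* At each signal, select whichever of $a,b$ agrees on $p$ with the true letter at the corresponding test. This is allowed because the signal is free. Keep the true letter at all other times, which include all tests.

The modes are unchanged, so the signals and tests are unchanged, and every test passes. Almost surely, then, $W\in K^{\min}_\psi\subseteq K^{\min}_{\chi_j}$ for every $j$. Every relaxation contains the least one, which proves item 2 for $\psi$ and for all $\chi_j$. ∎

For Remark 1, take the deterministic automaton that tracks signals and tests, accepts at each passed test, and moves to a rejecting sink at a failed one. Only a test at the starting state can pass with certainty. The bound above shows that the expected number of accepting transitions is at most $1+\sum_{j\ge1}(1-c)^j\le1+1/c$.

Corollary 1 is immediate from Theorems 1 and 2.

**Proof (Corollary 2).** Add three states labelled by fresh propositions $\mathsf{start}$, $\mathsf{win}$ and $\mathsf{lose}$. Using an extra coordinate, place each at distance greater than $r^*$ from all other states. Make $\mathsf{start}$ initial and the other two absorbing.

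At $\mathsf{start}$, the input $u^\circ$ leads to $s_0$, which is unambiguous. Every other input leads to $\mathsf{win}$ with probability $1-\varepsilon$ and to $\mathsf{lose}$ otherwise. There is such an input because the CMP is not support-invariant. To satisfy (N2) literally, let $u^\circ$ lead to the mode of $s_0$ with a fixed distribution obtained as $T(\cdot\mid s,u)$ conditioned on that mode, for a pair $(s,u)$ that can enter it, in place of the point $s_0$. The proof of Theorem 2 applies from any starting distribution on the modes. After adjusting $c$ and $\kappa$, the extended CMP is non-degenerate.

Let $\psi':=\bigcirc(\mathsf{win}\vee\psi)$, where every $\langle m\rangle$ is false on the new letters. Suppose a policy avoids $u^\circ$ at $\mathsf{start}$ with probability $q$. Its true probability is $(1-\varepsilon)q$, so $V(\psi')=1-\varepsilon$.

The path to $\mathsf{lose}$ is unambiguous and violates $\psi'$, so it lies outside every relaxation $K$. Thus $P^\rho_r(K)\le1-\varepsilon q$. Playing $u^\circ$ and then following the policy of Theorem 2 shows that $V_r(K)=1$. A $\delta$-optimal policy therefore has $q\le\delta/\varepsilon$. ∎

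**Proof (Proposition 1).** If the true word satisfies $\psi$, then $W\in K$ by Definition 1. If no $W_t$ is ambiguous, the converse also holds. By (N3) and a union bound, some $W_t$ is ambiguous with probability at most $\kappa\sum_{t\ge1}r_t$. ∎

### 7.2 Proofs for Section 4

**Proof (Theorem 3).** Let $s_{t+1}=(-s^1_t,\eta_t)$ with independent standard normal $\eta_t$, and let $s_0=(1,-1)$. Let $p$ hold when $s^2>0$. Let $g$ hold when $s^1>0$ and $s^2>1$. Write $\#:=\{g,p\}$, $a:=\{p\}$ and $b:=\emptyset$.

The system is non-degenerate with $r^*=1/4$. Its modes are $\{1\}\times\mathbb R$, with letters $\#,a,b$, and $\{-1\}\times\mathbb R$, with letters $a,b$. Define
$$\psi:=\Diamond\Big(\#\wedge\bigcirc a\wedge\bigcirc\big(((a\wedge\bigcirc b)\vee(b\wedge\bigcirc a))\ \mathsf U\ (b\wedge\bigcirc\#)\big)\Big).$$
This says that the word has a factor in $\#(ab)^+\#$. The two occurrences of $\#$ in such a factor are an odd distance apart, whereas $\#$ can be selected only at even times. Hence $P(\psi)=P_r(K^{\min}_\psi)=0$.

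Let $\varphi$ be equivalent to $\psi$, and let $d$ be its nesting depth of $\bigcirc$. Then $K^{\rm pnf}_\varphi$ is defined by an LTL formula over $\hat\Sigma$ of the same depth. Such a formula does not distinguish $\alpha x^i\beta$ from $\alpha x^{i+1}\beta$ when $x$ is a letter and $i\ge d+1$ [12].

Put $x:=\{a,b\}$. The factor $\{\#\}\,x^{2d+1}\{\#\}$ starts at each positive even time with the same positive probability, independently on disjoint windows. Almost surely, therefore,
$$W=\alpha\,\{\#\}\,x^{2d+1}\,\{\#\}\,\beta$$
for some $\alpha,\beta$. Inserting one more $x$ gives a word with a selection that contains $\#(ab)^{d+1}\#$. That word lies in $K^{\min}_\psi\subseteq K^{\rm pnf}_\varphi$, and so $W\in K^{\rm pnf}_\varphi$. ∎

For Theorem 4 we need some facts on positive first-order logic $\mathrm{FO}^+$. This is the negation-free logic over a partially ordered alphabet, with atoms $i\le j$, $i<j$ and "the letter at $i$ is at least $x$". A language is *monotone* if it is closed under increasing letters.

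Write $u\preceq_nv$ if Duplicator wins the $n$-round Ehrenfeucht–Fraïssé game in which each chosen letter of $u$ must be at most the corresponding letter of $v$. Let $A=2^{\mathcal P}$, ordered by inclusion.

- **(F1)** It is undecidable, given $\mathcal P$ and a regular $R\subseteq A^*$, whether $R$ is $\mathrm{FO}^+$-definable. Monotonicity of $R$ is decidable and is necessary for definability [13].
- **(F2)** If $R$ is not $\mathrm{FO}^+$-definable, then for every $n$ there are $u\in R$ and $v\notin R$ with $u\preceq_nv$ [13, Corollary 3.8].
- **(F3)** If $u\preceq_nv$, then every $\mathrm{FO}^+$ sentence of quantifier rank at most $n$ that holds on $u$ holds on $v$ [13, Theorem 3.7]. This direction is an induction on the formula and is equally valid for infinite words.
- **(F4)** Over $A^*$, the logic $\mathrm{FO}^+$ defines the same languages as negation-free LTL with $\bigcirc,\mathsf U,\mathsf R$ [14, Theorem 20].

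We also use that first-order definability of a regular language is decidable, and that first-order sentences on words translate effectively into LTL [18].

**Proof (Theorem 4).** We reduce from (F1). Adding or removing the empty word does not affect $\mathrm{FO}^+$-definability. After the decidable preliminary checks, we may assume that $R\subsetneq A^+$ is monotone and first-order definable.

Let $\mathsf{AP}:=\mathcal P\cup\{g\}$ and $\#:=\{g\}$. Compute an LTL formula $\psi$ saying that the word has a factor $\#u\#$ with $u\in R$.

*The system.* Take a deterministic finite automaton for $A^+\setminus R$ in which every state is reachable and can reach a final state. The modes are its transitions, together with an initial mode $\#$. Connect them so that the mode paths spell sequences $\#v_1\#v_2\cdots$ with $v_i\in A^+\setminus R$, and choose successors uniformly. The mode graph is strongly connected. Almost surely $\#$ recurs, and every word of $A^+\setminus R$ appears as some $v_i$ infinitely often.

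At each step draw a fresh standard normal vector $\xi\in\mathbb R^{\mathcal P}$. The label in mode $\#$ is $\#$. In a mode that spells $x\in A$, the label is $\{p\in x:\xi^p>0\}$. This system is non-degenerate with $r^*=1/2$. In a mode that spells $x$, the relaxed label is contained in $2^x$, and equals $2^x$ when $\|\xi\|_\infty<r$.

A selection replaces each $v_i$ by a pointwise smaller word. By monotonicity, this word is still outside $R$. Hence $P(\psi)=P_r(K^{\min}_\psi)=0$.

*Suppose $R$ is $\mathrm{FO}^+$-definable.* Take a negation-free formula for $R$ from (F4), and restrict its temporal operators to the positions before the next $g$. This gives a PNF formula $\vartheta$ in which only $g$ is negated, such that for $u\in A^+$ and any $\beta$,
$$u\#\beta\models\vartheta\iff u\in R.$$
The formula
$$\varphi:=\psi\wedge\Diamond\big(g\wedge\bigcirc(\neg g\wedge\vartheta)\big)$$
is equivalent to $\psi$, because $\psi$ implies the second conjunct.

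In the relaxed word, $g$ is never ambiguous. A proposition $p\in\mathcal P$ can be true only in a mode that spells a letter containing $p$. By positivity, if the relaxed word satisfies the second conjunct, then so does $\#v_1\#v_2\cdots$. That would require some $v_i\in R$. Thus $P_r(K^{\rm pnf}_\varphi)=0$ for all $r\le r^*$.

*Suppose $R$ is not $\mathrm{FO}^+$-definable.* Let $\varphi$ be any formula equivalent to $\psi$. Writing out the semantics of its PNF defines $K^{\rm pnf}_\varphi$ by an $\mathrm{FO}^+$ sentence over $(\hat\Sigma,\subseteq)$, say of rank at most $n$ with $n\ge1$. By (F2), choose $u\in R$ and $v\notin R$ with $u\preceq_nv$. The word $v$ is non-empty because $u$ is.

Obtain $\hat u$ and $\hat v$ by replacing each letter $x$ with $2^x$. This map preserves inclusion, so $\hat u\preceq_n\hat v$. For each $r>0$, the relaxed word almost surely has the form $W=\alpha\{\#\}\hat v\{\#\}\beta$. By copying moves outside the displayed factor, Duplicator wins the game witnessing
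$$\alpha\{\#\}\hat u\{\#\}\beta\ \preceq_n\ W.$$
The word on the left has a selection containing $\#u\#$, so it is in $K^{\rm pnf}_\varphi$. By (F3), so is $W$. Thus $P_r(K^{\rm pnf}_\varphi)=1$ for all $r\in(0,r^*]$.

A convergent rewriting therefore exists exactly when $R$ is $\mathrm{FO}^+$-definable. This proves undecidability.

*The length bound.* The pairs $(m_t,W_t)$ form a finite Markov chain whose graph is computable and is the same for all $r\in(0,r^*]$. Hence the condition $P_r(K^{\rm pnf}_\varphi)<1$ is independent of $r$ and decidable [19]. A convergent rewriting satisfies this condition. In the non-definable case, no formula equivalent to $\psi$ does.

Given a computable length bound, we could enumerate all formulas up to that length and test both equivalence and this condition. That would decide (F1). ∎

**Proof (Theorem 5).** Take $2n$ distinct letters $a_1,\dots,a_n,b_1,\dots,b_n$, and let
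$$\psi_n:=\Diamond\bigvee_{i=1}^n(a_i\wedge\bigcirc b_i).$$
A deterministic automaton needs one state for each possible preceding $a_i$, one idle state and one accepting sink. This proves item 1.

The system has a mode $j$ with label $b_j$ for each $j\in\{1,\dots,n\}$, and a mode $X$ for each non-empty proper subset $X\subsetneq\{1,\dots,n\}$. It starts in mode $1$. From $j$ it moves to a uniformly chosen $X$, and from $X$ to a uniformly chosen $j\notin X$.

At each step a fresh standard normal vector $\xi\in\mathbb R^n$ is drawn. The label in mode $X$ is $a_i$, where $i$ is the least index in $X$ that maximises $\xi^i$ over $X$. The system is non-degenerate with $r^*=1/2$ and $D_X=\{a_i:i\in X\}$. The relaxed label in mode $X$ equals $D_X$ whenever $\|\xi\|_\infty<r/2$.

No selection contains a factor $a_ib_i$, so $P(\psi_n)=P_r(K^{\min}_{\psi_n})=0$. A deterministic automaton for the least relaxation stores the set $\{i:a_i\in W_t\}$ and has one accepting sink. This proves item 3.

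For item 2, suppose $P_r(K)<1$. Apply the zero–one law to the filtration generated by the modes and relaxed labels. With positive probability, the conditional probability of $K$ tends to zero. Almost surely, every mode $X$ occurs infinitely often with relaxed label $D_X$. Hence for every $X$ there is a history of positive probability that ends in mode $X$ with label $D_X$, and after which $K$ has conditional probability less than $1/n$. Let $\alpha_X$ be its relaxed word.

- If $j\in X$, then every extension of $\alpha_X\{b_j\}$ has a selection satisfying $\psi_n$, and so lies in $K$.
- If $j\notin X$, then $\{b_j\}$ comes next with probability at least $1/n$. Some extension of $\alpha_X\{b_j\}$ must therefore lie outside $K$.

The residual language $\alpha_X^{-1}K$ thus determines $X$. So $K$ has at least $2^n-2$ distinct non-empty residuals, which gives the bound for deterministic automata.

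In a good-for-MDP automaton for $K$, each non-empty residual $\alpha^{-1}K$ is also the language of a state. To see this, note that every state $q$ reached on $\alpha$ accepts a subset of $\alpha^{-1}K$. Suppose all these inclusions are strict. Since the languages are $\omega$-regular, each such $q$ rejects an ultimately periodic word $\beta_q\in\alpha^{-1}K$.

Consider the finite Markov chain that emits $\alpha$ and then a uniformly chosen $\beta_q$. Its word is always in $K$. In the product, the automaton state reached on $\alpha$ is fixed before the choice of $\beta_q$ is revealed. The optimal acceptance probability is therefore less than one, a contradiction. Hence the automaton has at least $2^n-2$ states. ∎
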